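\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,float,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf The Optimal Cost of Estimating Hessian Log-Determinants\\in a Fixed Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hessian log-determinant is often needed when only function values are available. In dimension $d$, full-matrix methods use one parallel round of at least order $d^2$ values, while Lanczos methods use fewer values but one round per step. We determine the optimal tradeoff. Suppose the tolerance per parameter requires a degree-$k$ polynomial approximation of the logarithm, and $m$ rounds are allowed, with $2\le m<k/2$. For $q=\lceil k/(2m)\rceil$ and noise variance $\sigma^2$, the minimax number of evaluations has order $(1+\sigma^2d)d^{2-2/q}$. For expected Hessians, including Fisher information matrices, we also find the optimal dependence on the number of simulated datasets. The accuracy thresholds are exact, and the lower bounds hold for arbitrary adaptive linear measurements of the Hessian. As a consequence, the $m$-round sketching dimension of the Schatten-$k$ norm has order $d^{2-2/q}$ for even $k>2m$.
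\end{abstract}

\section{Introduction}

The determinant of a Hessian gives the volume of a confidence region, enters Laplace approximations to model evidence, and is the criterion in D-optimal design. In simulation-based work it may have to be estimated from function values. Evaluations that do not depend on one another can run together, so a method has two costs: its number of evaluations and its number of sequential rounds. When the values come from simulated data, the number of datasets is a third cost. In this paper, we determine how these costs trade against one another.

Coordinate differences and full-matrix simultaneous perturbation estimators \cite{spall2005} work in one round. Zhang and Spall \cite{zhang2026} avoid the full matrix by combining simultaneous perturbation stochastic approximation (SPSA) \cite{spall1992} with stochastic Lanczos quadrature (SLQ) \cite{ubaru2017}. At depth $m$, their method takes $m$ rounds and uses a quadrature rule of degree $2m-1$. Their experiments take $m=2$, and one compares methods using 4 and 41,472 datasets. They leave open which accuracy is attainable at a given depth, and at what cost.

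For a quadratic criterion, a function value is a linear measurement of the $d\times d$ Hessian $H$. In one round, estimating $\tr H^k$ for even $k$ takes $\Theta(d^{2-4/k})$ linear measurements \cite{li2019,li2016}, and non-even Schatten norms take $d^{2-o(1)}$ \cite{yang2026}. With $k/2$ rounds, $\mathcal O(d^{1-1/(k-1)})$ measurements suffice \cite{braverman2018}. Adaptive bilinear queries obey a lower bound of $\Omega(d^{1-2/k})$ \cite{rashtchian2020}. Round lower bounds are known for recovering a planted low-rank matrix \cite{kacham2023}. Lower bounds for spectral sums from matrix-vector products \cite{chewi2023,derezinski2026} reduce every method to a block Krylov method, a reduction that does not apply to general linear measurements. We know of no earlier superlinear lower bound for a fixed-degree spectral sum once two rounds of linear measurements are allowed.

Theorem~\ref{thm:main} gives matching upper and lower bounds at every depth between one round and $k/2$ rounds. The estimator combines SPSA products with the cycle statistics of \cite{li2019,kong2017}. The main contribution is the lower bound. Its central step is a moment inequality for adaptively sampled Gaussian matrices (Lemma~\ref{lem:trace}), which shows that the cost exponent rises each time the degree passes a multiple of $2m$.

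\section{Problem Formulation}

Place the nominal parameter at the origin. For a criterion $\Phi$ with $H=\nabla^2\Phi(0)$, the target is $\mathcal L=\log\det H=\tr\log H$. We use the smoothness class of \cite{zhang2026}.

\begin{assumption}\label{ass:smooth}
On the ball $\|x\|_2\le r_0$, the function $\Phi$ is $C^4$ and $\|\nabla^4\Phi\|_{\rm op}\le M_4$. Also $\mu I\preceq H\preceq LI$, where $0<\mu<L$. All evaluations are made in this ball.
\end{assumption}

\emph{Independent noise.} An evaluation at $x$ returns $\Phi(x)+\sigma e$, with a fresh $e\sim\mathcal N(0,1)$. Exact values correspond to $\sigma=0$.

\emph{Shared data.} Here $\Phi=\E\phi(\cdot;\xi)$, and $R$ independent datasets $\xi_1,\ldots,\xi_R$ are available. An evaluation at $(x,i)$ returns $\phi(x;\xi_i)$, and the datasets are accessed only in this way. Each $\phi(\cdot;\xi)$ obeys the derivative bound in Assumption~\ref{ass:smooth}. Its Hessian $H_\xi$ at the origin satisfies
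\begin{equation}
\E H_\xi=H,\qquad \Var\tr(AH_\xi)\le (V/d)\|A\|_F^2
\label{eq:shared}
\end{equation}
for all real $A$. Fisher information is the case in which $\phi$ is a negative log-likelihood.

\emph{Cost.} An $m$-round method submits $m$ batches of evaluations. Each batch may depend on the earlier answers and on a random seed. The method is $\varepsilon$-accurate if $|\widehat{\mathcal L}-\mathcal L|\le\varepsilon d$ with probability at least $2/3$ on every instance. Let $Q_{\rm I}$ and $Q_{\rm S}$ be the smallest total evaluation budgets of such methods in the two models.

\emph{Degree.} Let $E_j$ be the error of best uniform approximation of $\log x$ on $[\mu,L]$ by polynomials of degree at most $j$. We consider
\begin{equation}
E_k<\varepsilon<E_{k-1},\quad 2\le m<k/2,\quad q=\Big\lceil\frac{k}{2m}\Big\rceil.
\label{eq:regime}
\end{equation}
Thus $q\ge2$. This is the range in which the quadrature bound for depth-$m$ SLQ, namely $2E_{2m-1}$ per parameter \cite{zhang2026}, cannot certify the tolerance.

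Constants $c,C>0$, and those implied by $\asymp$, may depend on $\mu,L,r_0,M_4,\varepsilon,m,k$. They never depend on $d,\sigma,V,R$. We assume that $d$ exceeds such a constant. For a random vector, write $\|G\|_{(s)}=(\E\|G\|_2^s)^{1/s}$. We use two standard facts.

(G1) Let $G$ be a $C^1$ vector function of a standard Gaussian vector, with $G$ and its Jacobian $\nabla G$ of polynomial growth. For $s\ge2$, $\|G-\E G\|_{(s)}\le2\sqrt s\,\big\|\|\nabla G\|_F\big\|_{(s)}$ \cite{pisier1986}.

(G2) An odd 1-Lipschitz scalar function of a standard Gaussian vector is centered and 1-sub-Gaussian. If $M$ is $d_1\times d_2$ and $u^\top Mv$ is centered and 1-sub-Gaussian for all unit $u,v$, then $\|M\|_2\le C(\sqrt{d_1+d_2}+t)$ with probability at least $1-2e^{-t^2}$. These follow from Gaussian concentration and a net argument \cite{vershynin2018}.

We also use the following identity, in which each $O_i$ runs over all matrix units, that is, matrices with one entry equal to one and the rest zero:
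\begin{equation}
\sum_{O_1,\ldots,O_n}|\tr(O_1M_1\cdots O_nM_n)|^2=\prod_{i=1}^n\|M_i\|_F^2.
\label{eq:units}
\end{equation}
It holds because each trace is a product of one entry from each $M_i$.

\section{Matrix-Free Cross-Probe Estimator}

\subsection{Hessian-Vector Products}

For a step $h>0$, define
\begin{align}
\Psi(v)&=[\Phi(hv)+\Phi(-hv)-2\Phi(0)]/(2h^2),\nonumber\\
b(x,u)&=[\Psi(u+x)-\Psi(u-x)]/2.
\label{eq:contrast}
\end{align}
The value $\Phi(0)$ cancels, so $b$ costs four evaluations. It equals $u^\top Hx$ for a quadratic criterion. In general, $\Psi$ is even, and Taylor's theorem gives
\begin{equation}
\|\nabla^2\Psi(v)-H\|_2\le M_4h^2\|v\|_2^2/2.
\label{eq:taylor}
\end{equation}

Under independent noise, take $h=h_0/\sqrt d$ and average $1+\lfloor\sigma^2d/h_0^4\rfloor$ measurements of each contrast. The remaining noise has variance $\varsigma^2\le d$. Estimate $Hx$ by
\begin{equation}
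T(x)=\frac1N\sum_{i=1}^N[b(x,u_i)+\varsigma e_i]\,u_i,
\label{eq:spsa}
\end{equation}
with fresh $u_i\sim\mathcal N(0,I)$. This is the SPSA product of \cite{zhang2026} with Gaussian perturbations. To keep evaluations local, the run stops if $x$ or some $u_i$ has norm above $K_0\sqrt d$.

With shared data, form $k$ disjoint groups of
\[
R_0=\min\{\lfloor R/k\rfloor,\lceil1+V\rceil\}
\]
datasets, and let $\overline H_1,\ldots,\overline H_k$ be their average Hessians. To compute $\overline H_ix$, normalize $x$ and apply \eqref{eq:contrast} to every dataset in the group and every coordinate vector $u$. This costs $4dR_0$ evaluations. By \eqref{eq:taylor}, the error is $\mathcal O(M_4h^2\sqrt d\,\|x\|_2)$. In either model, a product takes one round.

\subsection{Combining Different Probes}

SLQ averages a separate contribution from each probe. Algorithm~\ref{alg:main} instead multiplies inner products between different probes around a cycle, as in \cite{li2019,kong2017}. Each of its $q$ probe groups supplies up to $2m$ powers of $H$.

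\begin{algorithm}[t]
\caption{Cross-probe estimation in $m$ rounds}
\label{alg:main}
\textbf{Given:} A probe count $n_v$ and the best approximation $\sum_{j=0}^k\beta_jx^j$ to $\log x$ on $[\mu,L]$.

Run Steps 1--3 in parallel for $j=1,\ldots,k$.
\begin{enumerate}
\item \textbf{Split the degree.} Write $j=\sum_{i=1}^q(a_i+a_i')$ with integers $0\le a_i,a_i'\le m$. With shared data, assign a different dataset group to each of these $j$ product positions.
\item \textbf{Apply the products.} For $i\le q$ and $\ell\le n_v$, draw $z_{i\ell}\sim\mathcal N(0,I)$. Apply $a_i$ successive products to $z_{i\ell}$ to obtain $y_{i\ell}$. In parallel, apply $a_i'$ successive products to $z_{i\ell}$ to obtain $y'_{i\ell}$.
\item \textbf{Close the cycle.} With $Y_i=n_v^{-1}\sum_\ell y_{i\ell}y_{i\ell}'^{\top}$, set $\widehat t_j=\tr(Y_1\cdots Y_q)$.
\item \textbf{Combine the moments.} Return $\widehat{\mathcal L}=\beta_0d+\sum_{j=1}^k\beta_j\widehat t_j$.
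\end{enumerate}
\end{algorithm}

The trace in Step 3 is computed from $q$ matrices of inner products, each of size $n_v\times n_v$. The matrices $Y_i$ need not be formed.

\section{Finite-Depth Error of the Estimator}

\subsection{Independent Noise}

\begin{lemma}[Moment error]\label{lem:noise}
There are constants $K_0,h_1,C$ with the following property. Fix $0<h_0\le h_1$ and an integer $\Lambda\ge1$, and take $N=\Lambda d$ and $n_v=\lceil\Lambda d^{1-2/q}\rceil$. Except with probability $o(1)$ as $d\to\infty$, the run completes and $\widehat t_j$ equals a random variable $\widetilde t_j$ satisfying
\[
\|\widetilde t_j-\tr H^j\|_{(2)}\le C(h_0^2+\Lambda^{-1/2})\,d.
\]
\end{lemma}
\begin{proof}
First suppose that $\Psi$ is an even $C^2$ function on all of $\R^d$, with $\|\nabla^2\Psi-H\|_2\le\delta\le1$, and omit the stopping rule. Constants below do not depend on $\delta$ or $\Lambda$.

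\emph{One chain of products.} Write $T(x)=Uw/N$, where $U$ has columns $u_i$ and $w_i=b(x,u_i)+\varsigma e_i$. Let $G$ have columns $\nabla_xb(x,u_i)$. As functions of $u$, both $b$ and $\nabla_xb$ are odd, with Lipschitz constants $(L+1)\|x\|_2$ and $L+1$. By (G2), conditional on $x$, each of
\[
\frac{\|U\|_2}{\sqrt N},\qquad\frac{\|G\|_2}{\sqrt N},\qquad
\frac{\|w\|_2}{\sqrt N(\|x\|_2+\sqrt d)}
\]
has bounded moments of every order and exceeds a constant with probability at most $2e^{-d}$. Every vector $y$ in a chain of at most $m$ products therefore has $\|y\|_{(s)}\le C_s\sqrt d$. For a suitable $K_0$, a union bound over polynomially many vectors shows that the stopping condition has probability $o(1)$.

Gaussian integration by parts gives $\E[T(x)\mid x]=\E_u\nabla_ub(x,u)$, which is within $\delta\|x\|_2$ of $Hx$. The conditional covariance of $T(x)$ has trace at most $C(\|x\|_2^2+d)d/N$. If $y$ results from $a\le m$ products applied to $z$, induction gives
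\begin{equation}
\|y-H^az\|_{(2)}\le C(\delta+\Lambda^{-1/2})\sqrt d.
\label{eq:chain-error}
\end{equation}
The derivatives of $T$ with respect to $x$, $U$, and $e$ have operator norms at most
\[
\frac{\|U\|_2\|G\|_2}{N},\quad
\frac{\|w\|_2+(L+1)\|U\|_2\|x\|_2}{N},\quad
\frac{\varsigma\|U\|_2}{N}.
\]
All have bounded moments. By the chain rule and H\"older's inequality, so does the operator norm of the Jacobian of $y$ with respect to all its Gaussian inputs. Reversing the signs of $z$ and all $e_i$ reverses $y$, so $\E y=0$. Thus (G1) gives, for fixed $v$,
\begin{equation}
\|v^\top y\|_{(s)}\le C_s\|v\|_2.
\label{eq:marginal}
\end{equation}

\emph{Bias.} Let $M_i=\E Y_i$. By \eqref{eq:marginal}, $\|M_i\|_2\le C$. By \eqref{eq:chain-error} and Cauchy--Schwarz, $M_i-H^{a_i+a_i'}$ has nuclear norm at most $C(\delta+\Lambda^{-1/2})d$. The groups are independent, so $\E\widehat t_j=\tr(M_1\cdots M_q)$. Replacing one factor at a time bounds the bias by $C(\delta+\Lambda^{-1/2})d$.

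\emph{Variance.} Expand $Y_i=M_i+(Y_i-M_i)$. Terms with different sets $S$ of centered factors are uncorrelated. The term for $S$ has second moment at most $n_v^{-|S|}\E[\tr(\Xi_1\cdots\Xi_q)]^2$, where $\Xi_i=y_{i1}y_{i1}'^\top$ for $i\in S$ and $\Xi_i=M_i$ otherwise. For $|S|=1$, this expectation is at most $Cd^2$. For $|S|\ge2$, the trace is a product of $|S|$ factors $y'^\top My$, each with $y,y'$ independent and $M$ deterministic and bounded. By \eqref{eq:marginal}, each factor has $L^{2q}$ norm at most $C\sqrt d$. Hence
\[
\Var\widehat t_j\le C\frac{d^2}{n_v}+C\sum_{s=2}^q\Big(\frac d{n_v}\Big)^s\le\frac{Cd^2}{\Lambda}.
\]

\emph{Localization.} For the actual criterion, require $3K_0h_0\le r_0$. Multiply $\Psi(v)-v^\top Hv/2$ by a fixed smooth cutoff in $\|v\|_2/(K_0\sqrt d)$ that equals one on $[0,2]$ and vanishes on $[3,\infty)$. This remainder and its gradient vanish at zero. Hence \eqref{eq:taylor} shows that the modified $\Psi$ satisfies the initial supposition with $\delta\le Ch_0^2$. The actual and modified runs agree unless the stopping condition occurs.
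\end{proof}

\subsection{Shared Data}

\begin{lemma}[Variance of a cyclic product]\label{lem:cycle}
Let $G_1,\ldots,G_n$ be independent real $d\times d$ matrices with means $M_i$ and $\Var\tr(AG_i)\le v_i\|A\|_F^2$ for all $A$. Then
\begin{align}
\Var\tr(G_1\cdots G_n)&\le\sum_{S\ne\emptyset}\prod_{i\in S}v_i\|M_{S,i}\|_F^2\label{eq:cycle-sharp}\\
&\le\prod_{i=1}^n(\|M_i\|_2^2+dv_i).\nonumber
\end{align}
Here $M_{S,i}$ is the product of the means strictly between $i$ and the next element of $S$ in cyclic order.
\end{lemma}
\begin{proof}
Expand $G_i=M_i+(G_i-M_i)$. Terms with different sets $S$ of centered factors are uncorrelated. In the second moment of a term, the hypothesis lets us replace each centered factor in turn by a sum over matrix units, at the cost of a factor $v_i$. Apply \eqref{eq:units}, and then $\|M\|_F^2\le d\|M\|_2^2$.
\end{proof}

In the limit $h\to0$, $\widehat t_j$ is the trace of a product of $j$ distinct matrices $\overline H_i$ and $q$ matrices $n_v^{-1}\sum_\ell z_{i\ell}z_{i\ell}^\top$. Their variance parameters are $V/(dR_0)$ and $2/n_v$. Thus $\widehat t_j$ is unbiased, and for $R\ge k$,
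\begin{equation}
\Var\widehat t_j\le C(1+V/R)^k(1+2d/n_v)^q.
\label{eq:shared-variance}
\end{equation}

\section{Lower Bounds and Optimal Cost}

We compare two random Hessians whose spectra are built from laws with matching moments. The duality between moment matching and polynomial approximation is classical \cite{lepski1999}. Random rotation followed by Gaussian smoothing is used for one-round sketches in \cite{yang2026}. To handle further rounds, we change one eigenvalue at a time and bound the effect of each change on an adaptive experiment.

\subsection{Adaptive Gaussian Experiments}

Let $W$ be a standard Gaussian vector in the space of real symmetric $d\times d$ matrices, with $\langle A,B\rangle=\tr(AB)$. In each of $m$ rounds, a \emph{Gaussian experiment} observes finitely many linear functions of $W$ and an independent Gaussian noise vector. The functions may depend on earlier rounds and on a random seed. The experiment then accepts or rejects.

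Let $\mathscr F_t$ contain the seed and the first $t$ rounds. Gaussian conditioning, one round at a time, gives
\begin{equation}
\begin{gathered}
W\mid\mathscr F_t\sim\mathcal N\Big(\sum_{i\le t}\widehat W_i,\ I-\sum_{i\le t}\Gamma_i\Big),\\
\widehat W_t\mid\mathscr F_{t-1}\sim\mathcal N(0,\Gamma_t).
\end{gathered}
\label{eq:posterior}
\end{equation}
The covariance operator $\Gamma_t\succeq0$ is determined by $\mathscr F_{t-1}$. The total $\Gamma=\sum_t\Gamma_t$ is the same as if the realized queries had been fixed in advance. For $0<\omega\le1\le n$, the experiment has \emph{size} $(\omega,n)$ if $\|\Gamma\|_2\le\omega$ and $\tr\Gamma\le n$ on every run.

\subsection{Traces of Adaptively Sampled Matrices}

The next lemma rests on the observation that some round must account for at least a fraction $1/m$ of the degree. Counting degree by rounds also appears, for quantum queries, in \cite{girish2024}.

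\begin{lemma}[Adaptive trace bound]\label{lem:trace}
Let $m\ge2$, $0<p\le1$, and $X=X_1+\cdots+X_m$. Suppose that, conditional on the past, $X_t=D^{-1/2}\sum_\alpha\zeta_\alpha A_{t\alpha}$. The real and imaginary parts of the $\zeta_\alpha$ are independent standard normals. The $A_{t\alpha}$ are real symmetric traceless $D\times D$ matrices, determined by the past, with
\begin{equation}
\sum_\alpha|\tr(A_{t\alpha}S)|^2\le\|S\|_F^2,\quad
\sum_\alpha\|A_{t\alpha}\|_F^2\le pD^2
\label{eq:bessel}
\end{equation}
for every complex $S$. For $s\ge2$ and integers $\nu\ge1$ and $2m(\nu-1)<a\le D$,
\[
\|\tr X^a\|_{(s)}\le C^ap^{\nu/2},
\]
where $C$ depends only on $m,\nu,s$.
\end{lemma}
\begin{proof}
Since $\tr X=0$, assume $a\ge2$. Put $F(Y)=\tr Y^a$ for complex matrices $Y$, and $X_{\le t}=\sum_{i\le t}X_i$. Let $N_t(l,j;Y)$ be the Euclidean norm of the array
\[
D^{-(l+j)/2}\,\nabla^{l+j}F(Y)[O_1,\ldots,O_l,A_{t\alpha_1},\ldots,A_{t\alpha_j}],
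\]
indexed by all matrix units $O_i$ and all $\alpha_i$. For $j=0$ it does not depend on $t$, and we write $N(l;Y)$. The first bound in \eqref{eq:bessel} gives $N_t(l,j;Y)\le N(l+j;Y)$.

\emph{Isolating a round.} Conditional on the past, the array is a polynomial in the entries of $Y$, and the law of $X_t$ is invariant under multiplication by $e^{\mathrm i\theta}$. The conditional mean of the array at $X_{\le t}$ is therefore its value at $X_{\le t-1}$. Applying (G1) conditionally gives
\begin{align*}
\|N_t(l,j;X_{\le t})\|_{(s)}\le{}&\|N(l+j;X_{\le t-1})\|_{(s)}\\
&+C\|N_t(l,j+1;X_{\le t})\|_{(s)}.
\end{align*}
Set $J=2\nu-1$ and use this for $j=0,\ldots,J-1$:
\begin{align*}
\|N(l;X_{\le t})\|_{(s)}\le{}&C\sum_{j<J}\|N(l+j;X_{\le t-1})\|_{(s)}\\
&+C\|N_t(l,J;X_{\le t})\|_{(s)}.
\end{align*}
Start from $t=m$, $l=0$, and repeat on the terms in the sum. The terms that reach $t=0$ are $N(l;0)$ with $l\le m(J-1)<a$. They vanish because $F$ is homogeneous of degree $a$. Hence
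\begin{equation}
\|\tr X^a\|_{(s)}\le C\max_{t,\ l\le m(J-1)}\|N_t(l,J;X_{\le t})\|_{(s)}.
\label{eq:one-round}
\end{equation}

\emph{Bounding that round.} Put $r=l+J$; the derivative is zero if $r>a$. Otherwise it is a sum of at most $a^r$ terms
\[
\tr(B_1M_1\cdots B_rM_r),\quad M_i=Y^{a_i},\quad\textstyle\sum_ia_i=a-r,
\]
where the $B_i$ are its arguments in some order. Regard a term as a cycle with vertices $M_i$ and edges $B_i$. Mark the $J$ edges that carry matrices $A_{t\alpha}$.

Choose a matching among the marked edges. By \eqref{eq:bessel}, replacing all other marked edges by matrix units cannot decrease the sum of squares. That sum then factors by \eqref{eq:units}. An unmatched vertex contributes $\|M\|_F^2\le D\|M\|_2^2$. A matched pair contributes
\[
\sum_\alpha\|MA_{t\alpha}M'\|_F^2\le pD^2\|M\|_2^2\|M'\|_2^2.
\]
After normalization by $D^{-r}$, each matched edge has gained a factor $p$.

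If $l\ge1$, the $2\nu-1$ marked edges form disjoint paths, so they contain a matching of size $\nu$. If $l=0$, then $r=2\nu-1<a$. For $\nu=1$ this follows from $a\ge2$, and for $\nu\ge2$ it follows from $a>4(\nu-1)$. Some vertex therefore has $a_i\ge1$. Match the other $2\nu-2$ vertices in pairs, and bound the remaining contribution by $\|Y\|_F^2\|Y\|_2^{2a_i-2}$. In both cases,
\begin{equation}
N_t(l,J;Y)\le a^r(1+\|Y\|_2)^a\,p^{\frac{\nu-1}2}\Big(\sqrt p+\frac{\|Y\|_F}{\sqrt D}\Big).
\label{eq:pointwise}
\end{equation}

By \eqref{eq:bessel}, (G2) applies conditionally to the real and imaginary parts of $\sqrt DX_t$. Since $a\le D$, the $L^{2as}$ norm of $\|X_t\|_2$ is at most $C$. The second bound in \eqref{eq:bessel} shows that the $L^{2s}$ norm of $\|X_t\|_F$ is at most $C\sqrt{pD}$. The same bounds hold for $X_{\le t}$. Insert \eqref{eq:pointwise} in \eqref{eq:one-round}, apply Cauchy--Schwarz, and use $a^r\le C^a$.
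\end{proof}

\subsection{One Hidden Eigenvector}

Fix a subspace $\mathcal E\subset\R^d$ of dimension $D\ge2$, with orthogonal projector $P$. Let $u$ be uniform on its unit sphere, and put $S_u=\sqrt D(uu^\top-P/D)$. Let $\alpha(\lambda)$ be the acceptance probability of a Gaussian experiment when $W$ is replaced by $W+\lambda S_u$.

The proof below uses the standard representation of Hermite polynomials through imaginary Gaussian shifts \cite{janson1997}. For fully observed matrices, expansions of such likelihood ratios in cycles appear in \cite{banerjee2022}.

\begin{lemma}[Sensitivity to one eigenvalue]\label{lem:spike}
Let the experiment have size $(\omega,n)$, and put $p=\min\{1,n/(\omega D^2)\}$. There are $\lambda_0,C>0$, depending only on $m,k$, such that
\[
|\alpha^{(j)}(\lambda)|\le C\omega^{j/2}p^{\lceil j/(2m)\rceil/2}
\]
for $|\lambda|\le\lambda_0$ and $0\le j\le k$.
\end{lemma}
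\begin{proof}
Let $\chi$ indicate acceptance, and take expectations at $\lambda=0$. The Gaussian shift formula and \eqref{eq:posterior} give, with $\widehat W=\sum_t\widehat W_t$,
\[
\alpha(\lambda)=\E\big[\chi\,\E_ue^{\lambda\langle S_u,\widehat W\rangle-\lambda^2\langle S_u,\Gamma S_u\rangle/2}\big].
\]
Take independent copies $W_t'$ of $W$, and set $Z_t=\widehat W_t+\mathrm i\Gamma_t^{1/2}W_t'$. Averaging $\exp(\lambda\langle S_u,\sum_tZ_t\rangle)$ over these copies gives the exponential above.

Let $X_t$ be $(\omega D)^{-1/2}$ times the traceless part of the compression of $Z_t$ to $\mathcal E$. Diagonalizing its conditional covariance shows that $X=\sum_tX_t$ satisfies the hypotheses of Lemma~\ref{lem:trace}. Also $\langle S_u,\sum_tZ_t\rangle=\sqrt\omega\,D\,u^\top Xu$. This variable has sub-Gaussian tails uniformly in $u$, so we may expand:
\begin{equation}
\begin{gathered}
\alpha(\lambda)=\sum_{K\ge0}(\lambda\sqrt\omega)^K\,\E[\chi\psi_K(X)],\\
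\psi_K(X)=\E_u(Du^\top Xu)^K/K!.
\end{gathered}
\label{eq:series}
\end{equation}

\emph{A preliminary bound.} Since $\Gamma\preceq\omega I$, we can append a circular Gaussian increment with the complementary covariance. The resulting sum $X^*$ has deterministic total conditional covariance. Its characteristic function shows that the real and imaginary parts of $\sqrt DX^*$ are independent standard Gaussian traceless symmetric matrices. Circular symmetry gives $\E[\psi_K(X^*)\mid X]=\psi_K(X)$. For an independent copy $v$ of $u$, Jensen's inequality and the complex Gaussian moment formula yield
\[
\E|\psi_K(X)|^2\le\frac{2^K}{K!}\,\E\,[D(u^\top v)^2-1]^K.
\]
Since $\E[D(u^\top v)^2]^K\le2^KK!$, we obtain $\|\psi_K(X)\|_{(2)}\le3^K$ for every $K$.

\emph{The dependence on $p$.} Define $g_K$ by the formal series $\det(I-xX)^{-1/2}=\sum_Kg_Kx^K$. Writing a standard Gaussian vector as its length times $u$ gives
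\[
\psi_K=\frac{(2D)^K}{D(D+2)\cdots(D+2K-2)}\,g_K.
\]
For $K\le D$, this factor lies between $(2/3)^K$ and $2^K$, so $\|g_K\|_{(2)}\le5^K$. Logarithmic differentiation gives
\[
2Kg_K=\sum_{a=1}^K(\tr X^a)\,g_{K-a}.
\]
Apply this identity $q$ times, stopping a branch if it reaches $g_0$. It bounds $|g_K|$ by a sum of at most $K^q$ products
\[
|\tr X^{a_1}|\cdots|\tr X^{a_r}|\,|g_{K-a_1-\cdots-a_r}|,\qquad r\le q,
\]
in each of which $r=q$ or $\sum_ia_i=K$. Write $\nu(a)=\min\{q,\lceil a/(2m)\rceil\}$. In either case, $\sum_i\nu(a_i)\ge\nu(K)$. H\"older's inequality and Lemma~\ref{lem:trace} with $s=2q$ give
\[
\E|\psi_K(X)|\le C^Kp^{\nu(K)/2}\qquad(K\le D).
\]
For $K>D$, the preliminary bound gives the same conclusion, because $p^{-q/2}\le D^q\le C^K$. Finally, $\omega^{K/2}p^{\nu(K)/2}$ is nonincreasing in $K$. Differentiate \eqref{eq:series} term by term with $\lambda_0=1/(2C)$.
\end{proof}

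\subsection{Two Indistinguishable Spectra}

Lemma~\ref{lem:spike} covers only small changes to an eigenvalue. To reach the exact threshold $E_{k-1}$, we connect two extremal spectral laws by small local changes.

\begin{lemma}[Necessary experiment size]\label{lem:lower}
Let $\varepsilon<E_{k-1}$. There are constants $0<\tau\le1$ and $c>0$ with the following property. Suppose a method has error at most $\varepsilon d$ with probability at least $3/5$ whenever $\mu I\preceq H\preceq LI$. Suppose also that, for every fixed symmetric $B$, its run on $H=B+\tau W/\sqrt d$ is an $m$-round Gaussian experiment of size $(\omega,n)$, where $\omega\ge1/d$. Then
\begin{equation}
d^2\omega^k\min\{1,n/(\omega d^2)\}^q\ge c.
\label{eq:necessary}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Spectral laws.} By Chebyshev's alternation theorem, the error of the best approximation of degree at most $k-1$ equals $\pm E_{k-1}$, with alternating signs, at points $t_0<\cdots<t_k$. The weights $\prod_{j\ne i}(t_i-t_j)^{-1}$ also alternate in sign, and they annihilate polynomials of degree below $k$. Their normalized positive and negative parts are two probability laws with equal moments through degree $k-1$. Their means of $\log x$ differ by $2E_{k-1}$.

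Fix a small $\eta>0$ and then a large integer $M$. Let $x_0,\ldots,x_M$ be an equally spaced grid on $[\mu+\eta,L-\eta]$, with spacing $\Delta\le\eta/2$. Move the $t_i$ to the nearest grid points and recompute the weights. Mix each resulting law with weight $\eta$ of the uniform law on the grid. This gives strictly positive laws $\pi_0,\pi_1$ with equal moments through degree $k-1$. By continuity, their logarithmic means differ by an amount arbitrarily close to $2E_{k-1}$ when $\eta$ is small.

The signed measures on the grid that annihilate polynomials of degree below $k$ have the basis
\[
\partial_i=\sum_{j=0}^k(-1)^j\binom kj\delta_{x_{i+j}},\qquad0\le i\le M-k.
\]
Write $\pi_1-\pi_0=\sum_i\gamma_i\partial_i$. Starting from $\pi_0$, cycle $T$ times through the increments $\gamma_i\partial_i/T$. Every intermediate measure is within $\mathcal O(1/T)$ of the segment from $\pi_0$ to $\pi_1$. For a large constant $T$, all of them are probability laws.

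\emph{Random Hessians.} Fix a smooth probability density $\varphi$ supported in $[-\Delta,\Delta]$, and put $D=\lfloor\eta d/(M+1)\rfloor+1$. Given a law $\pi$ on the grid, construct $B$ with Haar-distributed eigenvectors and the following eigenvalues. For each $i$, draw $a_i$ with density $\varphi(\cdot-x_i)$ and give it multiplicity $D-1$. Draw the remaining, free eigenvalues from $\pi$. All draws are independent. Set $\tau=\eta/4$ and $H=B+\tau W/\sqrt d$.

With probability $1-o(1)$, $\|W\|_2\le2\sqrt d$. The eigenvalues of $H$ then lie in $[\mu,L]$ and within $\eta/2$ of those of $B$. At least $(1-\eta)d$ eigenvalues are free. By the law of large numbers, for small $\eta$ the values of $\mathcal L/d$ under $\pi_0$ and $\pi_1$ lie, with probability $1-o(1)$, in intervals more than $2\varepsilon$ apart. Thresholding the method's output gives acceptance probabilities that differ by at least $1/5-o(1)$.

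\emph{One replacement.} Follow the path from $\pi_0$ to $\pi_1$, changing the law of one free eigenvalue at a time. This takes at most $Cd$ replacements. Each changes the law of one eigenvalue $\ell$ by a bounded multiple of some $\partial_i$.

Let $\mathcal E$ be spanned by the eigenvector $u$ of $\ell$ and the $D-1$ eigenvectors of $a_i$. Condition on the eigenvalues and eigenvectors outside $\mathcal E$. Then $u$ is uniform on the unit sphere of $\mathcal E$, independently of $\ell$ and $a_i$. Put $\bar a=[\ell+(D-1)a_i]/D$. For a matrix $B_0$ fixed by the conditioning,
\begin{gather*}
H=B_0+\bar aP+\frac\tau{\sqrt d}(W+\lambda S_u),\\
\lambda=\frac{\sqrt{d/D}}\tau(\ell-a_i)=\vartheta(\ell-\bar a),\quad
\vartheta=\frac{\sqrt{dD}}{\tau(D-1)}.
\end{gather*}
For $\ell\in[x_i,x_{i+k}]$,
\[
|\lambda|\le(k+1)\Delta\sqrt{(M+1)/\eta}\,/\tau=\mathcal O(M^{-1/2}).
\]
Since $\lambda_0$ does not depend on $M$, we may choose $M$ so that $|\lambda|\le\lambda_0$.

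Let $\alpha_{\bar a}$ be the acceptance function for the fixed matrix $B_0+\bar aP$. Changing variables from $a_i$ to $\bar a$, the acceptance probability given $\ell$ is
\[
g(\ell)=\frac D{D-1}\int\varphi\Big(\frac{D\bar a-\ell}{D-1}-x_i\Big)\alpha_{\bar a}\big(\vartheta(\ell-\bar a)\big)\,d\bar a.
\]
Each derivative that falls on $\varphi$ contributes a factor $1/(D-1)$, and $\vartheta\le C$. Also $D^{-2}\le\omega p$, because $n\ge1$ and $\omega\ge1/d$. Lemma~\ref{lem:spike} and Leibniz's rule give, on $[x_i,x_{i+k}]$,
\[
|g^{(k)}|\le C\sum_{j=0}^kD^{j-k}\omega^{j/2}p^{\lceil j/(2m)\rceil/2}\le C\omega^{k/2}p^{q/2}.
\]
The finite difference $\int g\,d\partial_i$ has magnitude at most $\Delta^k\sup|g^{(k)}|$. All replacements together therefore change the acceptance probability by at most $Cd\,\omega^{k/2}p^{q/2}$. Since $D\ge cd$, this proves \eqref{eq:necessary}.
\end{proof}

\subsection{Total Evaluation Cost}

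\begin{theorem}[Optimal cost in $m$ rounds]\label{thm:main}
Suppose Assumption~\ref{ass:smooth} and \eqref{eq:regime} hold.

(a) For every $\sigma\ge0$,
\begin{equation}
Q_{\rm I}\asymp(1+\sigma^2d)\,d^{2-2/q}.
\label{eq:main-a}
\end{equation}

(b) If $R\ge C(1+Vd^{-2/k})$, then
\begin{equation}
Q_{\rm S}\asymp(1+V)\Big(1+\frac VR\Big)^{k/q-1}d^{2-2/q}.
\label{eq:main-b}
\end{equation}
If $R\le cVd^{-2/k}$, no evaluation budget suffices. The constants in (b) do not depend on $r_0$ or $M_4$.

Algorithm~\ref{alg:main} attains both upper bounds, which need only $\varepsilon>E_k$. The lower bounds need only $\varepsilon<E_{k-1}$. They hold for quadratic criteria, even if a query may use any $\tr(AH)$ with $\|A\|_F\le r_0^2$ in place of $x^\top Hx/2$, and likewise for $H_\xi$. All statements remain true for $\tr f(H)$, where $f$ is any fixed continuous function and $E_j$ is its approximation error.
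\end{theorem}
\begin{proof}
\emph{Upper bounds.} The polynomial contributes error at most $E_kd$. It suffices to make the root-mean-square error of each $\widehat t_j$ a sufficiently small constant times $d$.

In (a), Lemma~\ref{lem:noise} does this for a small constant $h_0$ and a large constant $\Lambda$. There are at most $k^2n_v$ products, each costing $\mathcal O(d(1+\sigma^2d))$ evaluations.

In (b), put $w=1+V/R$ and $n_v=\lceil\Lambda w^{k/q}d^{1-2/q}\rceil$. By \eqref{eq:shared-variance}, $\Var\widehat t_j\le C(w^k+d^2/\Lambda^q)$. This is a small multiple of $d^2$ when $\Lambda$ and the constant in the condition on $R$ are large. For fixed $d,V,R$, the probes and group Hessians are bounded in probability uniformly over the class. A sufficiently small $h$ therefore makes the finite-difference error negligible. The cost is $\mathcal O(dR_0n_v)$, and $R_0\le C(1+V)/w$.

\emph{Lower bounds.} Take $\Phi(x)=x^\top Hx/2$ and $H=B+\tau W/\sqrt d$. Let a method make at most $Q$ queries, with matrices $A_i$ that we may take to be symmetric. Always $\Gamma\preceq I$, and $\Gamma$ has rank at most $Q$, so $\tr\Gamma\le Q$. When noise is present, $\Gamma=\mathcal J(I+\mathcal J)^{-1}\preceq\mathcal J$, where $\mathcal J$ is the information operator for $W$.

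In (a), $\mathcal J=\tau^2(d\sigma^2)^{-1}\sum_iA_i\otimes A_i$ when $\sigma>0$. For every $\sigma\ge0$, the experiment thus has size $\omega=1$ and $n=\max\{1,CQ/(1+\sigma^2d)\}$. Lemma~\ref{lem:lower} gives $n\ge cd^{2-2/q}$.

In (b), take $\phi(x;\xi)=x^\top H_\xi x/2$ with $H_\xi=H+\sqrt{V/d}\,W_\xi$, where the $W_\xi$ are independent copies of $W$. This satisfies \eqref{eq:shared}. For $V>0$, $\mathcal J=(\tau^2/V)\sum_{i=1}^R\Pi_i$, where $\Pi_i$ projects onto the span of the queries to dataset $i$. Hence, for every $V\ge0$,
\[
\|\Gamma\|_2\le1/w,\qquad\tr\Gamma\le2Q/(1+V).
\]
Under the first condition on $R$, use $\omega=1/w\ge1/d$ and $n=\max\{1,2Q/(1+V)\}$. Then \eqref{eq:necessary} gives $n\ge cw^{k/q-1}d^{2-2/q}$. If $R\le c_1Vd^{-2/k}$, use $\omega=c_1d^{-2/k}$. The left side of \eqref{eq:necessary} is then at most $c_1^k$, a contradiction for small $c_1$.

No property of the logarithm other than continuity was used.
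\end{proof}

\subsection{Dependence on Depth and Budget}

\begin{corollary}[Exact limiting error]\label{cor:limit}
Fix $m\ge2$ and $1<\gamma<2$, with $2/(2-\gamma)$ not an integer. Allow $m$ rounds and $(1+\sigma^2d)d^\gamma$ evaluations under independent noise. As $d\to\infty$, the infimum of the attainable tolerances $\varepsilon$ converges to
\[
E_K,\qquad K=2m\Big\lfloor\frac2{2-\gamma}\Big\rfloor.
\]
\end{corollary}
\begin{proof}
Use the upper bound in \eqref{eq:main-a} with $k=K$ and the lower bound with $k=K+1$. Their exponents lie strictly on opposite sides of $\gamma$.
\end{proof}

Table~\ref{tab:degree} lists the resulting degrees. For $\kappa=L/\mu$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the $j$th Chebyshev coefficient of the logarithm has magnitude $2\rho^j/j$. Therefore
\begin{equation}
\frac{\rho^{j+1}}{j+1}\le E_j\le\frac{2\rho^{j+1}}{(j+1)(1-\rho)}.
\label{eq:cheb}
\end{equation}

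\begin{table}[!htb]
\centering
\caption{Degree $K$ determining the optimal error $E_K$ from exact values. Budgets include a sufficiently large constant. The first row gives the quadrature degree of SLQ for comparison.}
\label{tab:degree}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Method or budget & $m=2$ & $m=3$ & General $m$\\
\midrule
SLQ & 3 & 5 & $2m-1$\\
Order $d$ & 8 & 12 & $4m$\\
Order $d^{4/3}$ & 12 & 18 & $6m$\\
Order $d^{3/2}$ & 16 & 24 & $8m$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope]
The results fix the depth, tolerance, and spectral interval while $d$ grows, and the constants may be large. We do not determine the cost at the thresholds where its order changes. Nor do we treat $k\le2m$, where the method of \cite{braverman2018} already uses fewer than order $d$ exact measurements.
\end{remark}

\section{Examples}

The three examples below are analytical consequences of Theorem~\ref{thm:main}.

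\subsection{Example 1: Two Rounds and Three Rounds}

Take exact values and $\kappa=4$, close to the condition numbers in the quantum example of \cite{zhang2026}. By \eqref{eq:cheb},
\[
E_{12}<10^{-6}<E_8<10^{-4}<E_4.
\]
The depth-two SLQ quadrature bound is $2E_3>6\times10^{-3}$. With the same two rounds, tolerance $10^{-4}$ costs $\Theta(d)$ evaluations, and tolerance $10^{-6}$ costs $\Theta(d^{4/3})$. A third round lowers the latter cost to $\Theta(d)$. Noise of fixed positive variance multiplies each cost by a factor of order $d$.

\subsection{Example 2: Fisher Information}

Algorithm~\ref{alg:main} applies to any likelihood satisfying the shared-data conditions. Equation~\eqref{eq:main-b} separates three ranges. Datasets beyond order $1+V$ do not change the order of the cost. Below order $V$, the cost grows as $R^{1-k/q}$. Below order $Vd^{-2/k}$, estimation is impossible. For $V\asymp d$, this last threshold agrees with the sample size $d^{1-2/k}$ used for covariance moments in \cite{kong2017}.

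The hard sample losses can also be realized by a likelihood. Fix $\delta=1/(100R)$ and use a sample space with two parts. On the first, let the density relative to the law of $W_\xi$ be $(1-\delta)\exp(-\theta^\top H_\xi\theta/2)$. The mass left for the second part is
\[
s(\theta)=1-(1-\delta)\exp\Big(-\frac{\theta^\top H\theta}2+\frac{V\|\theta\|_2^4}{8d}\Big),
\]
which is positive near zero. Distribute this mass according to $\mathcal N(\theta,\delta H^{-1})$.

At $\theta=0$, the Hessian of the negative log-likelihood is $H_\xi$ on the first part. On the second, it is $H/\delta-(1-\delta)H/\delta=H$. Thus the Fisher information is $H$, and \eqref{eq:shared} holds. With probability at least $0.99$, all $R$ datasets lie in the first part, and their losses equal those in the proof of Theorem~\ref{thm:main} up to a known constant. Since $2/3-0.01>3/5$, Lemma~\ref{lem:lower} still applies. Part (b) therefore holds for Fisher information, with $r_0$ and $M_4$ chosen to include this family.

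\subsection{Example 3: Multi-Round Sketches of Schatten Norms}

Let $m\ge2$ and let $k>2m$ be even. Consider estimating the Schatten-$k$ norm of an arbitrary $d\times d$ matrix to a sufficiently small fixed relative error. In $m$ rounds, the optimal number of exact linear measurements is
\[
\Theta\big(d^{\,2-2/\lceil k/(2m)\rceil}\big).
\]
This fills the range between the one-round result of \cite{li2019,li2016} and the $k/2$-round method of \cite{braverman2018}. The lower bound is Theorem~\ref{thm:main} with $f(x)=x^k$ on $[1,2]$.

For the upper bound, symmetric dilation reduces the problem to a symmetric $H$. Run Algorithm~\ref{alg:main} for $j=k$ with exact products, each costing $\mathcal O(d)$ measurements. Place $\lfloor k/q\rfloor$ or $\lceil k/q\rceil$ powers of $H$ between consecutive probe groups. Both numbers lie in $[2k/(3q),k/2]$, since $k/q\ge2$ and $k$ is even.

In \eqref{eq:cycle-sharp}, a set of $s$ probe groups divides the cycle into powers $H^{l_1},\ldots,H^{l_s}$ with $\sum_il_i=k$. By H\"older's inequality, its contribution is at most
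\[
(2/n_v)^s(\tr H^k)^2d^{\,e},\qquad e=\sum_i\max\{0,1-2l_i/k\}.
\]
If every $l_i\le k/2$, then $e=s-2$. Otherwise $s\le q-1$ and $e\le(s-1)(1-4/(3q))$. In both cases $e\le s(1-2/q)$. Taking $n_v=\lceil\Lambda d^{1-2/q}\rceil$ gives relative variance $\mathcal O(1/\Lambda)$, as required.

\section{Conclusion}

When the available depth is less than half the required polynomial degree, the optimal evaluation cost for a Hessian log-determinant is governed by the integer $q=\lceil k/(2m)\rceil$. Combining SPSA products across probes attains this cost under both independent noise and shared simulated data. No method improves its order in the same number of rounds, even with arbitrary linear measurements of the Hessian. The optimal tradeoff when the depth or condition number grows with the dimension is not settled by these results.

\end{document}
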